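\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\range}{\operatorname{range}}

\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}

\title{Decentralized Conjugate Gradients with Optimal Round Complexity on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many communication rounds are needed to minimize a sum of convex quadratics to high accuracy over an arbitrary connected network. If the network has diameter $D$ and the eigenvalues of the $p\times p$ average Hessian satisfy $\mu\le\lambda_j\le\Lambda_j$, the answer is $D+\min_k\{k+D\sqrt{\Lambda_{k+1}/\mu}\,\ln(1/\epsilon)\}$. A large eigenvalue therefore costs a constant number of rounds, rather than one crossing of the network. The bound is attained, in exact arithmetic, by a decentralized block conjugate gradient (DBCG) method that needs no spectral information and terminates in $\C{O}(p+D)$ rounds. Each node stores $\C{O}(\log D)$ vectors, or a constant number of vectors if $k$ is replaced by $k\log D$ in the bound. The matching lower bound holds in every dimension and for all randomized methods, with unlimited memory and message size. For deterministic methods, and also for nonquadratic objectives, we show that $k$ large eigenvalues can cost $\Omega(kD)$ rounds.
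\end{abstract}

\begin{keywords}
decentralized optimization, block conjugate gradient method, memoryless method, finite termination, communication complexity, lower bound
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{INTRODUCTION}
Let $\C{G}$ be a connected undirected network with $n\ge2$ nodes and diameter $D$. The nodes wish to solve
\begin{equation}\label{problem}
\min_{\m{z}\in\R^p}\;F(\m{z}):=\frac1n\sum_{i=1}^n f_i(\m{z}),
\end{equation}
where $f_i$ can be evaluated only at node $i$ and a message advances by one edge per round.

For objectives with condition number $\kappa$, Scaman et al.~\cite{scaman}, following Arjevani and Shamir \cite{arjevani}, show that $\Omega(D\sqrt\kappa\ln(1/\epsilon))$ rounds are necessary and that an accelerated gradient method on a spanning tree attains this bound. Optimal methods based on a mixing matrix are also known \cite{scaman,kovalev,song}. This lower bound uses an infinite-dimensional quadratic and applies to methods that stay in the span of the observed gradients. It leaves open what happens when the dimension is moderate, when the eigenvalues decay, or when a few of them are much larger than the rest. On a single machine these are the cases in which the conjugate gradient (CG) method \cite{hestenes} is most useful. While storing only a few vectors, CG terminates in $p$ iterations, and it needs
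\begin{equation}\label{cg}
\C{O}\big(k+\sqrt{\kappa_k}\,\ln(1/\epsilon)\big)
\end{equation}
iterations for every $k$, where $\kappa_k$ is the condition number without the $k$ largest eigenvalues \cite{axelsson}.

Wang, Wu and Zhang \cite{wwz} set out to bring the advantages of CG to networks. They propose a decentralized CG method (NDCG) and a decentralized memoryless BFGS method (DMBFGS), both with $\C{O}(p)$ storage per node. Their experiments include quadratics with one large eigenvalue at each node, on which DMBFGS is less sensitive to the condition number than the methods it is compared with. Their iteration bound, however, grows at least quadratically with the condition number. This gap motivates us to ask how much of \eqref{cg} a network of such memoryless nodes can achieve. The obvious simulation of CG multiplies all of \eqref{cg} by $D$. We prove that only the second term has to be multiplied. There are three results.
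\begin{itemize}
\item[1.] We give a decentralized block CG method (DBCG) which, for every $k$, needs $\C{O}(k+D\sqrt{\kappa_k}\ln(p/\epsilon))$ rounds, and which finds the exact minimizer in $\C{O}(p+D)$ rounds. A node stores and sends $\C{O}(\log D)$ vectors. With $\C{O}(1)$ vectors, the terms $k$ and $p$ become $k\log D$ and $p\log D$ (Theorem~\ref{thm-upper}).
\item[2.] We prove a matching lower bound for all randomized methods. Let the eigenvalues of $\nabla^2F$ obey $\mu\le\lambda_j\le\Lambda_j$, where $\Lambda_1\ge\dots\ge\Lambda_p\ge2^{12}\mu$, and put $\Lambda_{p+1}=0$. On every network, and for $\epsilon\le p^{-3}$, the optimal number of rounds is
\begin{equation}\label{main}
\Theta\Big(D+\min_{0\le k\le p}\Big\{k+D\sqrt{\Lambda_{k+1}/\mu}\,\ln(1/\epsilon)\Big\}\Big)
\end{equation}
with absolute constants (Theorem~\ref{thm-main}). To our knowledge, even the special case $\Theta(\min\{p+D,\,D\sqrt\kappa\ln(1/\epsilon)\})$ was not known.
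\item[3.] We show that both randomization and quadratic structure are needed. If either is dropped, $k$ large eigenvalues can cost $\Omega(kD)$ rounds (Theorem~\ref{thm-sep}). In particular, no deterministic choice of conjugate parameters or quasi-Newton updates attains \eqref{main}.
\end{itemize}
Section~2 reviews the closest algorithms and then presents and analyzes DBCG. Section~3 contains the lower bounds, and Section~4 concludes.

\subsection{Notation}
Matrices and vectors are written in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\|\m{v}\|_{\m{A}}^2=\m{v}\tr\m{A}\m{v}$. The orthogonal complement of a vector $\m{e}$ is $\m{e}^\perp$. A Gaussian vector has independent standard normal entries. The constants in $\C{O}(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. As in \eqref{cg}, arithmetic is exact and storage is counted in real numbers.

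\section{ALGORITHM DESIGN AND CONVERGENCE ANALYSIS}
We first fix the problem class and the model of computation, and recall some classical facts.

\begin{assum}\label{as}
Up to constants, $f_i(\m{z})=\frac12\m{z}\tr\m{A}_i\m{z}-\m{b}_i\tr\m{z}$ with $\m{A}_i$ symmetric. The matrix $\m{A}=\frac1n\sum_i\m{A}_i$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$.
\end{assum}

This assumption holds throughout the section. We write $\m{b}=\frac1n\sum_i\m{b}_i$, $\m{z}^*=\m{A}^{-1}\m{b}$ and $\kappa_k=\lambda_{k+1}/\lambda_p$.

\begin{defin}\label{model}
In one round of a decentralized method, each node $i$ evaluates $f_i$ and $\nabla f_i$ at one point and then sends messages to its neighbors. A point $\m{x}$ is an $\epsilon$-solution if $F(\m{x})-\min F\le\epsilon^2(F(\m{0})-\min F)$. A method solves a class of problems in $T$ rounds if, on each problem in the class, with probability at least $2/3$ all nodes output $\epsilon$-solutions after round $T$.
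\end{defin}

Under Assumption~\ref{as}, $\m{x}$ is an $\epsilon$-solution exactly when $\|\m{x}-\m{z}^*\|_{\m{A}}\le\epsilon\|\m{z}^*\|_{\m{A}}$. For $c\in(-1,1)$, let $B_c(\zeta)=(\zeta-c)/(1-c\zeta)$. This function has modulus one on the unit circle and modulus at most one in the unit disc.

\begin{lemma}\label{facts}
The following statements hold.
\begin{itemize}
\item[1.] (Chebyshev polynomials) For $0<a<\ell$ and an integer $m\ge0$, there is a real polynomial $C_m$ of degree $m$ with $C_m(0)=1$ and $|C_m|\le2\exp(-2m\sqrt{a/\ell})$ on $[a,\ell]$.
\item[2.] If $\xi,c,c'\in(-1,1)$ and $c$ lies between $\xi$ and $c'$, then $|B_c(\xi)|\le|B_{c'}(\xi)|$.
\item[3.] (Schwarz's lemma) Suppose a scalar or vector function is analytic on the closed unit disc, has norm at most $\eta$ on the circle, and vanishes at $c_1,\dots,c_m\in(-1,1)$, counted with multiplicity. Then its norm in the disc is at most $\eta\prod_j|B_{c_j}|$.
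\end{itemize}
\end{lemma}

\subsection{Earlier Work On Decentralized And Block CG}
Decentralized CG methods are of two kinds. Methods of the first kind compute conjugate parameters from local inner products \cite{shorinwa,wwz}. They use one or two rounds per iteration, but no bound like \eqref{cg} is known for them. Methods of the second kind reproduce the CG iterates through global sums \cite{engelmann,ping}. Each iteration then waits for information to cross the network, so every term of the iteration count is multiplied by $D$. For \eqref{problem}, this gives $\C{O}(pD)$ rounds for termination and $\C{O}(kD)$ rounds for $k$ large eigenvalues. One can instead collect $\m{A}$ at one node in $\C{O}(p+D)$ rounds by pipelining \cite{peleg}, but that node must store $p^2$ numbers.

Block CG \cite{oleary} advances several search directions at once. It can be arranged to tolerate rank deficiency \cite{ji}, and its columns can be assigned to different processors \cite{bhaya}. The closest convergence result is due to Chen, Huber, Lin and Zaid \cite{chlz}, who append $s$ Gaussian columns to the right-hand side; we take this device from them. Using \cite{cemmr}, their Theorem~4.3 shows that the $k$ largest eigenvalues stop affecting the rate after $\C{O}((k/s)\ln(1/\Delta)+\ln p)$ iterations. Here $\Delta$ is the smallest gap between the leading eigenvalues, divided by $\lambda_1$. Related bounds for small-block Lanczos methods use a higher-order gap \cite{shao}. Gaps can vanish in the class considered in \eqref{main}, so we need an estimate that does not involve them. We also need to run a block iteration on an arbitrary network without any node holding a block. The question is thus:
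{\it Can nodes that store only a few vectors remove large eigenvalues at the speed of centralized CG, regardless of the diameter?}

\subsection{Decentralized Block CG Method}
The idea is that a network of diameter $D$ contains a path with about $D$ nodes. This path has enough memory for about $D$ search directions, and all of them can be multiplied by $\m{A}$ during one crossing of the network.

Fix a breadth-first spanning tree of $\C{G}$. Its height $h$ satisfies $D/2\le h\le D$. Fix also a path of length $h$ from the root to a leaf, called the \emph{spine}. Given a root, the tree, the spine and the numbers $h$ and $n$ are found once, in $\C{O}(D)$ rounds with scalar messages \cite{peleg}. Choose an integer $\nu$ with $1\le\nu\le\lceil\log_22h\rceil$, which will trade memory for rounds, and set
\begin{equation}\label{block}
g=\min\{p,\lceil h/(2\nu)\rceil\},\qquad s=2g .
\end{equation}
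Then $s\le h+1$ and $s\nu\le h+2\nu\le3h$. For $1\le j\le s$, the spine node at depth $j-1$ is called \emph{holder} $j$. The method is stated in Alg.~\ref{alg}, where $\m{u}_j^t=\m{A}\m{d}_j^t$ at all times.

\begin{algorithm}[htb]
\caption{DBCG with respect to holder $j$}\label{alg}
\begin{algorithmic}[1]
\Require Spanning tree and spine, block size $s$ from \eqref{block}.
\State Set $t=0$ and $\m{d}_j^{-1}=\m{u}_j^{-1}=\m{0}$. If $j=1$, set $\m{x}^0=\m{0}$ and $\m{r}_1^0=\m{b}$. Otherwise, draw an independent Gaussian vector $\m{r}_j^0\in\R^p$.
\State $\m{y}_j^t=\m{r}_j^t-\sum_{l=1}^s\beta_{jl}^t\m{d}_l^{t-1}$, where $\beta_{jl}^t=(\m{u}_l^{t-1})\tr\m{r}_j^t$.
\State Obtain $\m{w}_j^t=\frac1n\sum_{i=1}^n\big(\nabla f_i(\m{y}_j^t)-\nabla f_i(\m{0})\big)=\m{A}\m{y}_j^t$ from the network.
\State $(\m{y},\m{w})=(\m{y}_j^t,\m{w}_j^t)-\sum_{l<j}\big((\m{u}_l^t)\tr\m{y}_j^t\big)(\m{d}_l^t,\m{u}_l^t)$.
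\State $(\m{d}_j^t,\m{u}_j^t)=(\m{y},\m{w})/\sqrt{\m{y}\tr\m{w}}$ if $\m{y}\ne\m{0}$, and $(\m{d}_j^t,\m{u}_j^t)=(\m{0},\m{0})$ otherwise.
\State $\m{r}_j^{t+1}=\m{r}_j^t-\sum_{l=1}^s\alpha_{jl}^t\m{u}_l^t$, where $\alpha_{jl}^t=(\m{d}_l^t)\tr\m{r}_j^t$.
\State If $j=1$, set $\m{x}^{t+1}=\m{x}^t+\sum_{l=1}^s\alpha_{1l}^t\m{d}_l^t$ and broadcast it along the tree.
\State Increase $t$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\subsubsection{Communication and memory cost of DBCG}
The difficulty lies in Step~3. If the columns are sent down the tree one after another, shallow nodes answer earlier than deep nodes. Ordinary pipelined summation would make a node keep up to order $D$ early answers while it waits for the late ones. The next lemma spreads this waiting along the tree. A \emph{packet} is a vector of a fixed length, and packets received from different children are added as they arrive.

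\begin{lemma}\label{stream}
Suppose that, for $m=1,2,\dots$, every node $i$ produces a packet $\m{a}_i^m$ at time $m+\operatorname{depth}(i)$. Then the root can obtain $\sum_i\m{a}_i^m$ at time $m+\tau$, where $\tau\le6h$ does not depend on $m$. In each round, every node stores and sends $\C{O}(\ln2h)$ packets.
\end{lemma}
\begin{proof}
Extend the tree above the root by a path of fictitious nodes at depths $-1,\dots,-2h$. They are simulated by walking down the spine and back up. Each spine node simulates at most two of them, and the last one is simulated by the root.

Let $H$ be the least power of two exceeding $h$, so that $H\le2h$. Consider the dyadic intervals $J=[d,d+w)\subseteq[0,H)$, where $w$ is a power of two dividing $d$. We maintain the following invariant: at time $m+d+3(w-1)$, every node at depth $d-w+1$ holds the sum of $\m{a}_i^m$ over the real nodes $i$ of its subtree whose depth lies in $J$.

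For $w=1$ this is the hypothesis. To form the sums for $[d,d+2w)$, we move the sums of its two halves upward at different speeds. The sums for $[d,d+w)$ climb $w$ edges and spend three rounds on each. The sums for $[d+w,d+2w)$ start at depth $d+1$ at time $m+d+4w-3$; they climb $2w$ edges and spend one round on each. Both reach depth $d-2w+1$ at time $m+d+3(2w-1)$, where they are added. This proves the invariant. The sum for $[0,H)$ is then forwarded to depth $-2h$, which it reaches at time $m+2(H-1)+2h\le m+6h$.

All partial sums with the same $J$ and $m$ are at the same depth at any given time, so those arriving at one node merge into one packet. The sums for $[d,d+w)$ travel only between depths $d-3w+1$ and $d-w+1$. Hence a node serves at most three intervals of each length. A packet stays at a node for at most three rounds, so each interval contributes $\C{O}(1)$ packets. There are $1+\log_2H$ lengths.
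\end{proof}

\begin{lemma}\label{cost}
The initialization and each iteration of DBCG take $\C{O}(D)$ rounds. The storage of a node and the size of a message are $\C{O}(p+\lceil p/\nu\rceil\ln2D)$.
\end{lemma}
\begin{proof}
The vector $\m{b}$ is obtained by summing $-\nabla f_i(\m{0})/n$ along the tree. For Steps~2, 6 and 7, copies of the pairs $(\m{d}_l,\m{u}_l)$ are shifted along the spine for $s$ rounds in each direction. Every holder sees every pair, adds the corresponding term to its sum, and passes the pair on. For Steps~4 and 5, holder $j$ receives the new pairs $1,\dots,j-1$ in order, uses and forwards each of them, and then sends its own. Pair $l$ reaches holder $j>l$ after $j+l-2$ rounds. These steps, including the broadcast, need $\C{O}(s+h)$ rounds and $\C{O}(1)$ vectors per node.

For Step~3, the columns $\m{y}_j^t$ advance toward the root by one edge every $\nu$ rounds. The root sends each column down the tree at one edge per round. On receiving it, node $i$ computes $\m{A}_i\m{y}_j^t$ with one gradient evaluation, cuts it into $\nu$ packets of length $\lceil p/\nu\rceil$, and releases one packet per round. Lemma~\ref{stream} applies to these packets. The root assembles $\m{w}_j^t$ and sends it along the spine to holder $j$. This takes $\C{O}(s\nu+h)=\C{O}(D)$ rounds.
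\end{proof}

\subsubsection{Convergence of DBCG}
Let $\m{R}^t$, $\m{Y}^t$ and $\m{P}^t$ have the columns $\m{r}_j^t$, $\m{y}_j^t$ and $\m{d}_j^t$, respectively. Put
\[
\C{K}_t=\range[\m{R}^0,\m{A}\m{R}^0,\dots,\m{A}^{t-1}\m{R}^0],
\]
with $\C{K}_t=\{\m{0}\}$ for $t\le0$. The following property of block CG is classical. We include a proof to cover the case of zero columns.

\begin{lemma}\label{krylov}
The iterate $\m{x}^t$ minimizes $\|\m{x}-\m{z}^*\|_{\m{A}}$ over $\m{x}\in\C{K}_t$.
\end{lemma}
\begin{proof}
The nonzero columns of $\m{P}^t$ form an $\m{A}$-orthonormal basis of $\range\m{Y}^t$, and
\[
\m{Y}^t=\m{R}^t-\m{P}^{t-1}(\m{P}^{t-1})\tr\m{A}\m{R}^t,\qquad
\m{R}^{t+1}=\m{R}^t-\m{A}\m{P}^t(\m{P}^t)\tr\m{R}^t .
\]
We prove three statements by induction: (i) $\C{K}_t$ is the $\m{A}$-orthogonal sum of the ranges of $\m{P}^0,\dots,\m{P}^{t-1}$; (ii) $\range\m{R}^t\perp\C{K}_t$; (iii) $\C{K}_{t+1}=\C{K}_t+\range\m{R}^t$. They are trivial for $t=0$. Suppose they hold for $t$.

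The columns of $\m{Y}^t$ are $\m{A}$-orthogonal to $\m{P}^{t-1}$ by construction. They are $\m{A}$-orthogonal to $\C{K}_{t-1}$ by (i), (ii) and $\m{A}\C{K}_{t-1}\subseteq\C{K}_t$. With (iii), this gives (i) for $t+1$. The update of $\m{R}^t$ then gives (ii) for $t+1$.

If $\m{Y}^t\m{c}\ne\m{0}$, then $(\m{Y}^t\m{c})\tr\m{R}^t\m{c}=\|\m{R}^t\m{c}\|^2>0$. Thus no nonzero vector in $\range\m{P}^t$ is orthogonal to $\range\m{R}^t$, and consequently $\range(\m{R}^t-\m{R}^{t+1})=\range\m{A}\m{P}^t$. Since $\C{K}_{t+2}=\C{K}_{t+1}+\range\m{A}\m{P}^t$, statement (iii) follows for $t+1$.

Finally, $\m{x}^t\in\C{K}_t$, and $\m{b}-\m{A}\m{x}^t=\m{r}_1^t$ is orthogonal to $\C{K}_t$.
\end{proof}

The next lemma says that $g$ scalar interpolation conditions cost a function with $g$ components about as much as one zero costs a scalar function. Its proof uses the elementary matrix factors of Potapov \cite{potapov}.

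\begin{lemma}\label{tangent}
Let $\xi,\zeta_1,\dots,\zeta_N\in(-1,1)$ and $\m{w}_1,\dots,\m{w}_N\in\R^g$. There is a $\mathbb{C}^g$-valued function $\bm\theta$, analytic on the closed unit disc and with real Taylor coefficients, such that $\|\bm\theta\|\le1$ on the disc and
\[
\m{w}_j\tr\bm\theta(\zeta_j)=0\quad(1\le j\le N),\qquad
\|\bm\theta(\xi)\|\ge\prod_{j=1}^N|B_{\zeta_j}(\xi)|^{1/g}.
\]
\end{lemma}
\begin{proof}
Let $\bm\Theta_0=\m{I}_g$. Given $\bm\Theta_{j-1}$, choose a real unit vector $\m{v}_j$ whose span contains $\bm\Theta_{j-1}(\zeta_j)\tr\m{w}_j$, and put
\[
\bm\Theta_j(\zeta)=\bm\Theta_{j-1}(\zeta)\big(\m{I}_g-\m{v}_j\m{v}_j\tr+B_{\zeta_j}(\zeta)\m{v}_j\m{v}_j\tr\big).
\]
Then $\m{w}_j\tr\bm\Theta_j(\zeta_j)=\m{0}$, and later multiplications on the right preserve this identity. The $j$th factor has norm at most one on the disc and determinant $B_{\zeta_j}$. Take $\bm\theta=\bm\Theta_N\m{v}$, where $\m{v}$ is a leading right singular vector of the real matrix $\bm\Theta_N(\xi)$. The largest singular value is at least $|\det\bm\Theta_N(\xi)|^{1/g}$.
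\end{proof}

The proof of \eqref{cg} uses a polynomial that vanishes at all the outlying eigenvalues. For DBCG, it suffices to vanish at every $g$th one.

\begin{lemma}\label{thin}
Let $0<a<\ell$ and $0<\delta<1$. List the eigenvalues above $\ell$ in nonincreasing order and the eigenvalues below $a$ in nondecreasing order, with multiplicity. Mark every $g$th entry of each list. Let $\rho$ be a real polynomial of degree at most $m$ that satisfies $\rho(0)=1$ and is divisible by $\prod_{j\ {\rm marked}}(\lambda-\lambda_j)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{thin-bound}
\|\m{x}^{m+2}-\m{z}^*\|_{\m{A}}\le13\,\chi\,p^3\delta^{-3/2}\max_{[a,\ell]}|\rho|\;\|\m{z}^*\|_{\m{A}},
\end{equation}
where $\chi=1$ if $\lambda_p\ge a$, and $\chi=\sqrt{\ell/\lambda_p}$ otherwise.
\end{lemma}
\begin{proof}
Since $\m{z}^*\in\C{K}_p$, we may assume $m+2\le p$. Put $M=m+1$ and $\eta=\max_{[a,\ell]}|\rho|$. We work in an orthonormal eigenbasis of $\m{A}$. Let $z_i$ be the coordinates of $\m{z}^*$, and let $\bm\omega_i\tr$ be the rows of $[\m{r}_2^0,\dots,\m{r}_s^0]$. The $\bm\omega_i$ are independent Gaussian vectors in $\R^{2g-1}$. For any $\R^{2g-1}$-valued polynomial $\m{q}$ of degree at most $M$, the vector $(\m{I}-\rho(\m{A}))\m{z}^*+\sum_lq_l(\m{A})\m{r}_{l+1}^0$ belongs to $\C{K}_{m+2}$. Hence Lemma~\ref{krylov} gives
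\begin{equation}\label{error}
\|\m{x}^{m+2}-\m{z}^*\|_{\m{A}}^2\le\sum_{i=1}^p\lambda_ie_i^2,\qquad
e_i=\rho(\lambda_i)z_i-\bm\omega_i\tr\m{q}(\lambda_i).
\end{equation}
We construct $\m{q}$ in three steps.

\emph{Step 1: grouping.} The map
\[
\lambda(\zeta)=\frac{\ell+a}2+\frac{\ell-a}4\big(\zeta+\zeta^{-1}\big)
\]
sends the unit circle onto $[a,\ell]$. It is decreasing from $(-1,0)$ onto $(-\infty,a)$, and from $(0,1)$ onto $(\ell,\infty)$. Let $\C{I}=\{i:\lambda_i\notin[a,\ell]\}$. For $i\in\C{I}$, write $\lambda_i=\lambda(\zeta_i)$ with $\zeta_i$ real and $0<|\zeta_i|<1$. Since $\zeta\lambda(\zeta)\le\ell$ on $(0,1)$, and $\lambda_i<a$ when $\zeta_i<0$, we have
\begin{equation}\label{weight}
\lambda_i\zeta_i^2\le\ell\qquad(i\in\C{I}).
\end{equation}

Cut each list after every marked entry. This divides $\C{I}$ into groups of size at most $g$, where the last group of a list may be empty. Call $0$ and the marked points $\zeta_j$ \emph{separators}. From left to right in $(-1,1)$, groups and separators alternate, with ties allowed. Let $B$ be the product of $B_c$ over all separators $c$, with multiplicity. The function $\zeta^M\rho(\lambda(\zeta))$ is a polynomial in $\zeta$, is bounded by $\eta$ on the circle, and vanishes at the separators. By Lemma~\ref{facts},
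\begin{equation}\label{small}
|\zeta_i^M\rho(\lambda_i)|\le\eta|B(\zeta_i)|\qquad(i\in\C{I}).
\end{equation}

\emph{Step 2: interpolation.} Fix $i\in\C{I}$. Its group has at most $g-1$ other members $j$, so some $g$-dimensional subspace of $\R^{2g-1}$ is orthogonal to their vectors $\bm\omega_j$. Apply Lemma~\ref{tangent} in this subspace, with $\xi=\zeta_i$, to the points $\zeta_j$ and the projected vectors $\bm\omega_j$ of all the other groups. We obtain a function $\bm\theta_i$, constructed without using $\bm\omega_i$, such that
\[
\|\bm\theta_i\|\le1,\qquad\bm\omega_j\tr\bm\theta_i(\zeta_j)=0\quad(j\in\C{I},\ j\ne i).
\]
To each group $G$ that does not contain $i$, assign the separator $c$ adjacent to $G$ on the side of $\zeta_i$. Every separator is assigned exactly once. Since $|G|\le g$, Lemma~\ref{facts} gives $\prod_{j\in G}|B_{\zeta_j}(\zeta_i)|^{1/g}\ge|B_c(\zeta_i)|$. Therefore $\|\bm\theta_i(\zeta_i)\|\ge|B(\zeta_i)|$.

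Given the other rows, $\bm\omega_i\tr\bm\theta_i(\zeta_i)$ is a centered normal variable with standard deviation $\|\bm\theta_i(\zeta_i)\|$. A standard normal variable lies in $(-u,u)$ with probability at most $u$. By a union bound and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{event}
|\bm\omega_i\tr\bm\theta_i(\zeta_i)|\ge\frac\delta{2p}|B(\zeta_i)|\quad(i\in\C{I}),
\qquad\sum_{i=1}^p\|\bm\omega_i\|^2\le\frac{4p^2}\delta .
\end{equation}
On this event, define
\[
\bm\theta=\sum_{i\in\C{I},\;B(\zeta_i)\ne0}\frac{\zeta_i^M\rho(\lambda_i)z_i}{\bm\omega_i\tr\bm\theta_i(\zeta_i)}\,\bm\theta_i .
\]
If $B(\zeta_i)=0$, then $\rho(\lambda_i)=0$ by \eqref{small}. Hence
\begin{equation}\label{interp}
\zeta_i^{-M}\bm\omega_i\tr\bm\theta(\zeta_i)=\rho(\lambda_i)z_i\qquad\mbox{for all }i\in\C{I}.
\end{equation}
The factors $|B(\zeta_i)|$ in \eqref{small} and \eqref{event} cancel. As $\lambda_i\ge\ell/\chi^2$ for $i\in\C{I}$, we obtain
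\begin{equation}\label{S}
S:=\max_{|\zeta|\le1}\|\bm\theta(\zeta)\|\le\frac{2p\eta}\delta\sum_{i\in\C{I}}|z_i|\le\frac{2p^{3/2}\chi\eta}{\delta\sqrt\ell}\|\m{z}^*\|_{\m{A}}.
\end{equation}

\emph{Step 3: passage to a polynomial.} Write $\bm\theta(\zeta)=\sum_{j\ge0}\m{c}_j\zeta^j$, so that $\sum_j\|\m{c}_j\|^2\le S^2$. Since $\zeta^j+\zeta^{-j}$ is a polynomial of degree $j$ in $\lambda(\zeta)$, the formula
\[
\m{q}(\lambda(\zeta))=\m{c}_M+\sum_{j=1}^M\m{c}_{M-j}\big(\zeta^j+\zeta^{-j}\big)
\]
defines a real polynomial of degree at most $M$. By the Cauchy--Schwarz inequality, $\|\m{q}\|\le2\sqrt p\,S$ on $[a,\ell]$. The difference $\m{q}(\lambda(\zeta))-\zeta^{-M}\bm\theta(\zeta)$ contains only positive powers of $\zeta$, and its norm on the circle is at most $3\sqrt p\,S$. By Lemma~\ref{facts}, its norm in the disc is at most $3\sqrt p\,S|\zeta|$.

For $i\in\C{I}$, identity \eqref{interp} now gives $|e_i|\le3\sqrt p\,S|\zeta_i|\|\bm\omega_i\|$. For $i\notin\C{I}$, we have $|e_i|\le\eta|z_i|+2\sqrt p\,S\|\bm\omega_i\|$. Using \eqref{weight} in the first case and $\lambda_i\le\ell$ in the second, we get
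\[
\sqrt{\lambda_i}\,|e_i|\le\eta\sqrt{\lambda_i}\,|z_i|+3\sqrt{p\ell}\,S\|\bm\omega_i\|\qquad(1\le i\le p).
\]
By \eqref{error}, \eqref{event} and \eqref{S}, the error is at most $(1+12\chi p^3\delta^{-3/2})\eta\|\m{z}^*\|_{\m{A}}$.
\end{proof}

\begin{theorem}\label{thm-upper}
Let Assumption~\ref{as} hold, let $0\le k<p$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, DBCG delivers an $\epsilon$-solution to every node within
\begin{equation}\label{upper}
\C{O}\Big(\nu k+D\sqrt{\kappa_k}\,\ln\frac{2p}{\delta\epsilon}\Big)
\end{equation}
rounds. If $\kappa_k=1$, it delivers $\m{z}^*$ almost surely within $\C{O}(\nu k+D)$ rounds. In particular, it delivers $\m{z}^*$ almost surely within $\C{O}(\nu p+D)$ rounds for every $\m{A}$. Storage and message size are $\C{O}(p\ln2D)$ for $\nu=1$, and $\C{O}(p+\ln D)$ for $\nu=\lceil\log_22h\rceil$.
\end{theorem}
\begin{proof}
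Apply Lemma~\ref{thin} with $[a,\ell]=[\lambda_p/2,\lambda_{k+1}]$. Then $\chi=1$, and at most $\lfloor k/g\rfloor$ eigenvalues are marked. The polynomial $\pi(\lambda)=\prod_{j\ {\rm marked}}(1-\lambda/\lambda_j)$ is bounded by one on $[0,\ell]$. Take $\rho=\pi C_{m'}$, where
\[
m'=\big\lceil\sqrt{\kappa_k}\,\ln(26p^3\delta^{-3/2}/\epsilon)\big\rceil .
\]
By \eqref{thin-bound} and Lemma~\ref{facts}, $\lfloor k/g\rfloor+m'+2$ iterations suffice.

If $\kappa_k=1$, take instead $[a,\ell]=[(1-\tau)\lambda_p,\lambda_p]$ and $\rho(\lambda)=\pi(\lambda)(1-\lambda/\lambda_p)$, so that $\max_{[a,\ell]}|\rho|\le\tau$. Letting $\tau\to0$ and then $\delta\to0$ shows that the error after $\lfloor k/g\rfloor+3$ iterations is zero almost surely. This always applies to $k=p-1$.

Finally, \eqref{block} and $D\le2h$ give $Dk/g\le D+4\nu k$. The statements about rounds and storage now follow from Lemma~\ref{cost}.
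\end{proof}

\begin{remark} Theorem~\ref{thm-upper} and Lemma~\ref{thin} have several consequences.
\begin{itemize}
\item[(a)] DBCG does not use $k$, so \eqref{upper} holds for the best $k$. The $k$ largest eigenvalues may be arbitrarily large, close together or repeated.
\item[(b)] In the linear regression test of \cite{wwz}, each $\m{A}_i$ has one large eigenvalue and all others in $[1,2]$. For $n<p$ this gives $\kappa_n\le2$. Thus DBCG needs $\C{O}(\nu n+D\ln(p/\epsilon))$ rounds, however large the condition number is.
\item[(c)] Small outliers are covered as well. If $k'$ eigenvalues lie below $a$, their marked factors enlarge $\max_{[a,\ell]}|\rho|$ by at most $(\ell/\lambda_p)^{k'/g}$. The corresponding factor in the classical CG estimate is $(\ell/\lambda_p)^{k'}$.
\item[(d)] Suppose $F$ is strongly convex but not quadratic, and the nodes can form local Hessian--vector products. Then DBCG computes the exact Newton direction in $\C{O}(\nu p+D)$ rounds, and no node stores a matrix.
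\end{itemize}
\end{remark}

\section{LOWER BOUNDS AND OPTIMALITY}
The methods in this section access the $f_i$ only as in Definition~\ref{model}. They may know the network, share random numbers, and use unlimited memory, computation and message size.

Label two nodes at distance $D$ as $1$ and $2$. In all our hard problems, the functions of the other nodes are fixed and known. An evaluation made at node $1$ in round $t$ cannot influence an evaluation point of node $2$ before round $t+D$, and conversely. Split the rounds into consecutive blocks of length $D$. In each block, we can carry out first all evaluations of $f_1$ and then all evaluations of $f_2$. Thus a method with $T$ rounds is simulated by a single machine that makes $2T$ evaluations in
\begin{equation}\label{turns}
J=2\lceil T/D\rceil
\end{equation}
\emph{turns}, using only $f_1$ in odd turns and only $f_2$ in even turns. The evaluations within a turn are adaptive.

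Randomized lower bounds for linear systems \cite{braverman,dem,shamir} count the total number of evaluations, and so do not give the factor $D$. We must bound the number of turns, even when the number of evaluations is a constant fraction of the dimension.

\subsection{A Hard Distribution}
Fix an integer $r\ge1$ and two Euclidean spaces $\C{X}$ and $\C{Y}$ of dimension $d$. Let $\C{H}_d$ be the law of a pair of linear isometries $\m{U}_1,\m{U}_2:\C{X}\to\C{Y}$ whose density, with respect to two independent uniform (Haar) isometries, is proportional to
\begin{equation}\label{density}
|\det(\m{U}_1-\m{U}_2)|^r .
\end{equation}
The law of $\m{U}_1\tr\m{U}_2$ is a Hua--Pickrell measure. The consistency of these measures across dimensions, which underlies part (b) of Lemma~\ref{eliminate}, is known \cite{neretin,bourgade}. The strategy of showing that queries leave behind a smaller problem of the same type comes from Braverman et al.~\cite{braverman}, who use Wishart matrices.

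\begin{lemma}\label{gap}
Let $N$ be even, let $r\le N$, and let $(\m{U}_1,\m{U}_2)$ have law $\C{H}_N$. With probability at least $1-Ne^{-r}$, the smallest singular value $\sigma$ of $\m{U}_1-\m{U}_2$ is at least $r/(16N)$.
\end{lemma}
\begin{proof}
The orthogonal matrix $\m{M}=\m{U}_1\tr\m{U}_2$ has density proportional to $|\det(\m{I}-\m{M})|^r$. Since $N$ is even, this vanishes when $\det\m{M}=-1$. By Weyl's integration formula for $SO(N)$ \cite[Theorem 3.1]{meckes}, the rotation angles $\phi_1,\dots,\phi_{N/2}\in[-\pi,\pi]$ of $\m{M}$, with random order and signs, have density proportional to
\[
\prod_{j<l}(\cos\phi_j-\cos\phi_l)^2\prod_j(1-\cos\phi_j)^r .
\]
Given the other angles, the density $w$ of $\phi_j$ is a trigonometric polynomial of degree less than $2N$, with a zero of order at least $2r$ at the origin. Its Fourier coefficients have modulus at most $1/(2\pi)$, so $w\le N$. Bernstein's inequality gives $|w^{(2r)}|\le N(2N)^{2r}$. By Taylor's theorem, for $|\phi|\le r/(8N)$,
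\[
w(\phi)\le N\frac{(2N|\phi|)^{2r}}{(2r)!}\le N\Big(\frac{eN|\phi|}r\Big)^{2r}\le Ne^{-2r}.
\]
Thus $|\phi_j|\le r/(8N)$ has probability at most $(r/4)e^{-2r}\le e^{-r}$. The singular values of $\m{I}-\m{M}$ are $2|\sin(\phi_j/2)|\ge|\phi_j|/2$, and a union bound finishes the proof.
\end{proof}

We next eliminate one unknown from the system $(\m{U}_1-\m{U}_2)\m{x}=\m{c}$. By $\C{H}_d$ \emph{given $\m{U}_1$ on a subspace $E$}, we mean the law with density proportional to \eqref{density} with respect to a uniform extension of the prescribed restriction of $\m{U}_1$ and an independent uniform $\m{U}_2$.

\begin{lemma}\label{eliminate}
Let $d\ge6$, and let $(\m{U}_1,\m{U}_2)$ have law $\C{H}_d$ given $\m{U}_1$ on $E$. Fix a unit vector $\m{e}\in E$ and a nonzero $\m{c}\in\C{Y}$. Put $\m{u}_i=\m{U}_i\m{e}$ and $\gamma=\m{u}_1\tr\m{u}_2$, and let $\m{S}$ be the reflection that exchanges $\m{u}_1$ and $\m{u}_2$. Let $\m{U}_1',\m{U}_2':\m{e}^\perp\to\m{u}_1^\perp$ be the restrictions of $\m{U}_1$ and $\m{S}\m{U}_2$, and let
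\[
\m{c}'=\m{c}-\frac{\m{u}_1\tr\m{c}}{1-\gamma}(\m{u}_1-\m{u}_2).
\]
Then the following statements hold.
\begin{itemize}
\item[(a)] $(\m{U}_1'-\m{U}_2')^{-1}\m{c}'$ is the orthogonal projection of $(\m{U}_1-\m{U}_2)^{-1}\m{c}$ onto $\m{e}^\perp$.
\item[(b)] Conditionally on $\m{u}_2$, the pair $(\m{U}_1',\m{U}_2')$ has law $\C{H}_{d-1}$ given $\m{U}_1'$ on $E\cap\m{e}^\perp$.
\item[(c)] If $\m{u}_1\perp\m{c}$, then $\m{c}'=\m{c}$. In all cases, $\E\|\m{c}'\|^{-2}\le\frac{d-1+2r}{d-5}\|\m{c}\|^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Almost surely, $\gamma<1$ and $\m{U}_1-\m{U}_2$ is invertible. Let $\m{Q}$ be the projection onto $\m{u}_1^\perp$ along $\m{u}_1-\m{u}_2$, so that $\m{c}'=\m{Q}\m{c}$. The range of $\m{I}-\m{S}$ is spanned by $\m{u}_1-\m{u}_2$, and hence $\m{Q}\m{S}=\m{Q}$. It follows that $\m{Q}(\m{U}_1-\m{U}_2)$ annihilates $\m{e}$ and equals $\m{U}_1'-\m{U}_2'$ on $\m{e}^\perp$. This proves (a).

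In orthonormal bases beginning with $\m{e}$ and $\m{u}_1$, the leading entry of $\m{U}_1-\m{U}_2$ is $1-\gamma$. We have just shown that its Schur complement is $\m{U}_1'-\m{U}_2'$. Therefore
\[
|\det(\m{U}_1-\m{U}_2)|^r=(1-\gamma)^r\,|\det(\m{U}_1'-\m{U}_2')|^r .
\]
Before weighting, $\m{u}_2$, $\m{U}_1'$ and $\m{U}_2'$ are independent and uniform, subject to the prescribed restriction of $\m{U}_1'$. The factorization thus proves (b). It also shows that $\m{u}_2$ has density proportional to $(1-\gamma)^r$ on the sphere.

For (c), write $\m{c}=\m{c}_\perp+\beta\m{u}_1$ with $\m{c}_\perp\perp\m{u}_1$. Then $\m{c}'=\m{c}_\perp+\beta\m{w}$, where $\m{w}=(\m{u}_2-\gamma\m{u}_1)/(1-\gamma)$ is the stereographic projection of $\m{u}_2$. This settles the case $\beta=0$, so assume $\beta\ne0$. The uniform measure on the sphere corresponds to a density proportional to $(1+\|\m{w}\|^2)^{-(d-1)}$, and $1-\gamma=2/(1+\|\m{w}\|^2)$. So $\m{w}$ has density proportional to $(1+\|\m{w}\|^2)^{-(d-1+r)}$. This is the law of $\bm\xi/\sqrt V$, where $\bm\xi$ is Gaussian in $\m{u}_1^\perp$ and $V$ is an independent chi-square variable with $v=d-1+2r$ degrees of freedom.

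For a fixed $\m{a}\in\m{u}_1^\perp$, the variable $\|\m{a}+\bm\xi\|^2$ is chi-square with $d-1+2K$ degrees of freedom, where $K$ is Poisson with mean $\|\m{a}\|^2/2$. Hence $I:=\E\|\m{a}+\bm\xi\|^{-2}=\E(d-3+2K)^{-1}$. Shifting the Poisson index gives
\[
\|\m{a}\|^2I=\E\frac{2K}{d-5+2K}\le1-(d-5)I ,
\]
that is, $I\le(\|\m{a}\|^2+d-5)^{-1}$. Apply this with $\m{a}=\sqrt V\m{c}_\perp/\beta$, and then use concavity in $V$:
\[
\E\|\m{c}'\|^{-2}\le\E\frac V{V\|\m{c}_\perp\|^2+(d-5)\beta^2}\le\frac v{v\|\m{c}_\perp\|^2+(d-5)\beta^2}\le\frac v{d-5}\|\m{c}\|^{-2}.
\]
This proves (c).
\end{proof}

The key point is that a whole turn, however many products it contains, changes the right-hand side only once.

\begin{lemma}\label{alternate}
Let $N\ge16$ be even, let $r\ge4$, and let $(\m{U}_1,\m{U}_2)$ have law $\C{H}_N$. Let $\m{x}^*=(\m{U}_1-\m{U}_2)^{-1}\m{c}$ for a fixed unit vector $\m{c}$. Consider a randomized algorithm with $J$ turns, each consisting of adaptive products with $\m{U}_i$ and $\m{U}_i\tr$ for a single index $i$. If it uses fewer than $N/2$ products in total, its output $\hat{\m{x}}$ satisfies
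\[
\E\|\hat{\m{x}}-\m{x}^*\|^{-2}\le4\exp\big(12r(J+1)/N\big).
\]
\end{lemma}
\begin{proof}
We may fix the random numbers of the algorithm. Append one more turn that computes $\m{U}_1\hat{\m{x}}$. There are now at most $N/2$ products.

Suppose the first turn uses $\m{U}_1$. The other case follows by exchanging the indices and replacing $\m{c}$ by $-\m{c}$. Let $E$ be spanned by the inputs of $\m{U}_1$ and the outputs of $\m{U}_1\tr$ in this turn. The answers determine $\m{U}_1$ on $E$. For a uniform isometry, each product reveals the image or preimage of at most one new direction, and by invariance the remaining part stays uniform. By Bayes' formula, the conditional law after the turn is therefore $\C{H}_N$ given $\m{U}_1$ on $E$.

If $E=\{\m{0}\}$, the turn reveals nothing. Otherwise, choose an orthonormal basis $\m{e}_1,\dots,\m{e}_m$ of $E$ such that $\m{U}_1\m{e}_j\perp\m{c}$ for $j<m$. Apply Lemma~\ref{eliminate} to $\m{e}_1,\dots,\m{e}_m$ in this order, and reveal each vector $\m{u}_2$ to the algorithm. The first $m-1$ eliminations leave $\m{c}$ unchanged, so the factor in part (c) is incurred only once.

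Conditionally on everything revealed, the reduced pair has law $\C{H}_{N-m}$ on known spaces. Any later product with $\m{U}_i$ or $\m{U}_i\tr$ can be computed from the revealed vectors and one product with the reduced operator of the same index or its transpose. The rest of the algorithm is thus an algorithm of the same kind for the reduced system, and we repeat the argument for every turn.

Each elimination takes place in a dimension $d>N/2$, where $d-5\ge N/4$ and
\[
\frac{d-1+2r}{d-5}\le1+\frac{4(2r+4)}N\le e^{12r/N}.
\]
The final right-hand side $\m{c}'$ therefore satisfies $\E\|\m{c}'\|^{-2}\le e^{12r(J+1)/N}$. Because of the appended turn, $\hat{\m{x}}$ is orthogonal to the domain of the final pair $(\m{U}_1',\m{U}_2')$. Part (a) of Lemma~\ref{eliminate} then gives
\[
\|\hat{\m{x}}-\m{x}^*\|\ge\|(\m{U}_1'-\m{U}_2')^{-1}\m{c}'\|\ge\|\m{c}'\|/2,
\]
and the claim follows.
\end{proof}

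\subsection{Optimality Of DBCG}
We now place the two isometries at nodes $1$ and $2$.

\begin{theorem}\label{thm-lower}
Let $1\le k\le p$, $\kappa=L/\mu\ge2^{12}$, and $0<\epsilon\le\min\{k^{-3},1/2\}$. Consider the problems with convex quadratic $f_i$ for which $\lambda_1,\dots,\lambda_k\in[\mu,L]$ and all other eigenvalues equal $\mu$. Any randomized method that solves this class in $T$ rounds satisfies
\[
T\ge D\qquad\mbox{and}\qquad T\ge\frac1{11520}\min\big\{k,\;D\sqrt\kappa\,\ln(1/\epsilon)\big\}.
\]
\end{theorem}
\begin{proof}
First let every $f_i$ equal $\frac\mu2\|\m{z}\|^2$, and add a nonzero linear term of either sign to $f_1$. These two problems have no common $\epsilon$-solution, and node $2$ cannot distinguish them in fewer than $D$ rounds. Hence $T\ge D$. This also proves the second inequality for $k<32$.

Let $k\ge32$, and put
\[
N=2\lfloor k/4\rfloor,\qquad r=\big\lceil\max\{64N/\sqrt\kappa,\;\ln(16N)\}\big\rceil .
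\]
Then $N\ge16$, $k/4\le N\le k/2$ and $4\le r\le N$. We may assume $4T<N/2$, since otherwise $T\ge k/32$. Write $\m{z}=[\m{x};\m{y};\m{w}]$ with $\m{x},\m{y}\in\R^N$. Fix a unit vector $\m{c}\in\R^N$, draw $(\m{U}_1,\m{U}_2)$ from $\C{H}_N$, and define
\[
f_1=\frac{nL}8\|\m{U}_1\m{x}-\m{y}-\m{c}\|^2+\frac\mu2\|\m{w}\|^2,\qquad
f_2=\frac{nL}8\|\m{U}_2\m{x}-\m{y}\|^2+\frac\mu2\|\m{w}\|^2,
\]
and $f_i=\frac\mu2\|\m{w}\|^2$ for $i>2$. Then $\min F=0$ and $F(\m{0})=L/8$. The $\m{x}$-part of the minimizer is $\m{x}^*=(\m{U}_1-\m{U}_2)^{-1}\m{c}$. The Hessian of $F$ in $(\m{x},\m{y})$ is
\[
\frac L4\left[\begin{array}{cc}2\m{I}&-(\m{U}_1+\m{U}_2)\tr\\-(\m{U}_1+\m{U}_2)&2\m{I}\end{array}\right].
\]
With $\sigma$ as in Lemma~\ref{gap}, the parallelogram law gives $\|\m{U}_1+\m{U}_2\|=\sqrt{4-\sigma^2}\le2-\sigma^2/4$. So the eigenvalues of this block lie in $[L\sigma^2/16,L]$. With probability at least $15/16$, we have $\sigma\ge r/(16N)\ge4/\sqrt\kappa$, and then the problem belongs to the class.

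On that event, the $\m{x}$-part $\hat{\m{x}}$ of an $\epsilon$-solution satisfies $(L\sigma^2/32)\|\hat{\m{x}}-\m{x}^*\|^2\le\epsilon^2L/8$. Hence
\[
\|\hat{\m{x}}-\m{x}^*\|\le2\epsilon/\sigma\le32N\epsilon/r\le4k\epsilon .
\]
The output of node $1$ satisfies this with probability at least $\frac{15}{16}\cdot\frac23>\frac12$. An evaluation of $f_i$ and $\nabla f_i$ needs one product with $\m{U}_i$ and one with $\m{U}_i\tr$, so the method uses at most $4T<N/2$ products. By Lemma~\ref{alternate},
\[
\frac1{32k^2\epsilon^2}\le4\exp\big(12r(J+1)/N\big).
\]
Here $128k^2\le k^4\le\epsilon^{-4/3}$. Also $J+1\le5T/D$, by \eqref{turns} and $T\ge D$. Taking logarithms yields
\[
T\ge\frac{DN\ln(1/\epsilon)}{90r}.
\]
Since $\ln(16N)\le\ln(1/\epsilon)$, we have $r\le\max\{128N/\sqrt\kappa,\,2\ln(1/\epsilon)\}$. Thus $T\ge\min\{D\sqrt\kappa\ln(1/\epsilon)/11520,\,N/180\}$, and $N\ge k/4$ completes the proof.
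\end{proof}

\begin{theorem}\label{thm-main}
Let $p\ge2$, $0<\epsilon\le p^{-3}$ and $\Lambda_1\ge\dots\ge\Lambda_p\ge2^{12}\mu>0$, and put $\Lambda_{p+1}=0$. Consider the problems \eqref{problem} with convex quadratic $f_i$ and $\mu\le\lambda_j\le\Lambda_j$ for all $j$. On every connected network of diameter $D\ge1$, the least number of rounds in which a randomized decentralized method solves this class is
\[
\Theta\Big(D+\min_{0\le k\le p}\Big\{k+D\sqrt{\Lambda_{k+1}/\mu}\,\ln(1/\epsilon)\Big\}\Big).
\]
DBCG with $\nu=1$ attains this order for all such classes at once.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm-upper} with $\delta=1/3$. For $k<p$ we use $\kappa_k\le\Lambda_{k+1}/\mu$ and $\epsilon\le p^{-3}$, and for $k=p$ we use finite termination.

For the lower bound, let $t_j=D\sqrt{\Lambda_j/\mu}\,\ln(1/\epsilon)$. Since $t_1\ge1$, there is a largest index $k\le p$ with $t_k\ge k$. Then $t_{k+1}<k+1$, so the minimum in the statement is at most $2k+1$. The class contains that of Theorem~\ref{thm-lower} with this $k$ and $L=\Lambda_k$. Hence $T\ge\max\{D,k/11520\}$.
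\end{proof}

\begin{remark} We note two special cases and one extension. Let $\kappa=L/\mu$, and keep the hypotheses of Theorem~\ref{thm-main}.
\begin{itemize}
\item[(a)] For $\Lambda_j\equiv L$, the complexity is $\Theta(\min\{p+D,\,D\sqrt\kappa\ln(1/\epsilon)\})$. So the bound of \cite{scaman} holds for arbitrary randomized methods as soon as $p$ is of the order of that bound, and it fails when $p$ is of smaller order.
\item[(b)] For $\Lambda_j=L/j$, the complexity is
\[
\Theta\big(D+\min\{p,\;\kappa^{1/3}(D\ln(1/\epsilon))^{2/3}\}\big).
\]
This class includes all problems with $\operatorname{trace}\m{A}\le L$, such as least squares with bounded feature vectors. Decay of the eigenvalues thus lowers the exponent of $D$ as well as that of $\kappa$.
\item[(c)] In the hard problem, the $(\m{x},\m{y})$ block of each local Hessian is a multiple of an orthogonal projection. A local proximal step therefore needs only $\C{O}(1)$ products with $\m{U}_i$ and $\m{U}_i\tr$. The lower bound remains valid, with another constant, if every node may also take one such step per round.
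\end{itemize}
\end{remark}

\subsection{Deterministic Methods And Nonquadratic Objectives}
Let $\C{S}_k$ be the class of problems \eqref{problem} in which the $f_i$ are convex with Lipschitz gradients and
\[
\tfrac12\m{I}\preceq\nabla^2F(\m{z})\preceq2\m{I}+\m{K}\quad\mbox{for almost all }\m{z},
\]
for some constant positive semidefinite matrix $\m{K}$ of rank at most $k<p$. The quadratic members of $\C{S}_k$ have $\kappa_k\le4$, so DBCG solves them in $\C{O}(k+D\ln(p/\epsilon))$ rounds. We now show that this additive behavior is lost outside the setting of Theorem~\ref{thm-main}. The proof adapts the split chain of \cite{arjevani,scaman}, together with the rotation arguments and flattened links of Woodworth and Srebro \cite{woodworth}.

\begin{theorem}\label{thm-sep}
Let $k\ge3$, $\epsilon^2<1/(8k)$ and $T\le D(k-2)/2$.
\begin{itemize}
\item[(a)] If $p\ge k+2T+1$, no deterministic method solves the quadratic members of $\C{S}_k$ in $T$ rounds.
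\item[(b)] If $p\ge k+2^{11}k^7(2T+1)$, no randomized method solves $\C{S}_k$ in $T$ rounds.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), let $\eta=0$ and $\psi(t)=t^2/2$. For (b), let $\eta=1/(16k^3)$, and define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{\max\{t,0\},1\}$. Given orthonormal vectors $\m{v}_1,\dots,\m{v}_k$, put $w_0=1$, $w_l=\m{v}_l\tr\m{z}$, and
\[
\varphi_l(\m{z})=\psi\big(w_{l-1}-w_l-\eta\sqrt{1+\|\m{z}\|^2}\big),\qquad
F(\m{z})=\tfrac12\|\m{z}\|^2+8k^2\sum_{l=1}^k\varphi_l(\m{z}).
\]
Let $f_1=n(\frac14\|\m{z}\|^2+8k^2\sum_{l\ {\rm odd}}\varphi_l)$. Define $f_2$ in the same way with even $l$, and let all other $f_i$ vanish.

In case (a), this is clearly a quadratic member of $\C{S}_k$. In case (b), let $\m{a}_l$ be the gradient of $w_{l-1}-w_l$. The function $\sqrt{1+\|\m{z}\|^2}$ is convex, and its gradient and Hessian have norm at most one. Since $\psi',\psi''\in[0,1]$, almost everywhere
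\[
-\eta\m{I}\preceq\nabla^2\varphi_l\preceq2\m{a}_l\m{a}_l\tr+2\eta^2\m{I}.
\]
As $8k^3\eta=1/2$, the problem again belongs to $\C{S}_k$.

In both cases, $0\le\min F\le F(\sum_l\m{v}_l)=k/2$ and $F(\m{0})\le4k^2$. We claim that $F(\m{z})\ge k$ whenever $|w_k|\le\eta\|\m{z}\|/2$. This is immediate if $\|\m{z}\|^2\ge2k$. Otherwise, the $k$ arguments of $\psi$ add up to at least $1-(k+1)\eta\sqrt{2k+1}\ge1/2$. Jensen's inequality then gives $\sum_l\varphi_l\ge k\psi(1/(2k))=1/(8k)$, which proves the claim. Such a point is not an $\epsilon$-solution, because $k/2>4k^2\epsilon^2$.

By \eqref{turns}, there are at most $k-1$ turns. Consider a modified run in which the terms $\varphi_l$ with $l>j$ are omitted from the answers in turn $j$. In this run, the evaluation points of turn $j$ depend on the problem only through $\m{v}_1,\dots,\m{v}_j$. The output of node $1$ depends on it only through $\m{v}_1,\dots,\m{v}_{k-1}$. Suppose that
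\begin{equation}\label{hidden}
|\m{v}_l\tr\m{z}|\le\eta\|\m{z}\|/2
\end{equation}
holds for every evaluation point $\m{z}$ of every turn $j$ and all $l>j$, and also for that output with $l=k$. The omitted terms of the function evaluated in turn $j$ have $l\ge j+2$. By \eqref{hidden}, their values and gradients vanish at the evaluation points. Hence the modified run coincides with the true run, and by the claim its output is not an $\epsilon$-solution.

In case (a), we enforce \eqref{hidden} by choosing the vectors one at a time. Each $\m{v}_l$ is taken orthogonal to $\m{v}_1,\dots,\m{v}_{l-1}$ and to the evaluation points of the turns before turn $l$, and $\m{v}_k$ is also taken orthogonal to the output. These are at most $k+2T<p$ linear conditions.

In case (b), choose the orthonormal system uniformly at random. Given $\m{v}_1,\dots,\m{v}_{l-1}$, the vector $\m{v}_l$ is uniform on the unit sphere of a space of dimension greater than $p-k$. By Markov's inequality, each instance of \eqref{hidden} fails with probability at most $4/(\eta^2(p-k))$. There are at most $k(2T+1)$ instances, so all of them hold with probability at least $1/2$. Hence, for some fixed choice of the vectors, the method succeeds with probability at most $1/2$.
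\end{proof}

\section{CONCLUSIONS}
We have determined the round complexity of high-accuracy decentralized quadratic optimization in terms of the diameter and of upper bounds on the Hessian eigenvalues. The optimal method is a CG method whose search directions are stored at different nodes. It keeps the short recurrences, the finite termination and the tolerance of large eigenvalues of centralized CG, and the diameter multiplies only the cost of the remaining spectrum. For deterministic methods, and for general smooth objectives, the diameter can multiply the number of large eigenvalues as well.

The results have some limits. The bounds are shown to match only for $\epsilon\le p^{-3}$. DBCG uses a spanning tree of a fixed network rather than a mixing matrix, and it may evaluate a gradient in most rounds. We do not know whether the factor $\log D$ in either its memory or its round count can be removed. Finally, like \eqref{cg}, our upper bounds assume exact arithmetic. Rounding errors are known to weaken such spectral estimates \cite{musco}, and we have not studied the numerical behavior of DBCG.

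\begin{thebibliography}{99}

\bibitem{arjevani} Y.~Arjevani and O.~Shamir, \emph{Communication complexity of distributed convex learning and optimization}, in Advances in Neural Information Processing Systems, 2015.

\bibitem{axelsson} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986).

\bibitem{bhaya} A.~Bhaya, P.-A.~Bliman, G.~Niedu, and F.~Pazos, \emph{A cooperative conjugate gradient method for linear systems permitting multithread implementation of low complexity}, in IEEE Conference on Decision and Control, 2012.

\bibitem{bourgade} P.~Bourgade, A.~Nikeghbali, and A.~Rouault, \emph{Ewens measures on compact groups and hypergeometric kernels}, in S\'eminaire de Probabilit\'es XLIII, Springer, 2011.

\bibitem{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, in Conference on Learning Theory, 2020.

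\bibitem{cemmr} T.~Chen, E.~N.~Epperly, R.~A.~Meyer, C.~Musco, and A.~Rao, \emph{Does block size matter in randomized block Krylov low-rank approximation?}, arXiv:2508.06486, 2025.

\bibitem{chlz} T.~Chen, C.~Huber, E.~Lin, and H.~Zaid, \emph{Preconditioning without a preconditioner using randomized block Krylov subspace methods}, arXiv:2501.18717, 2025.

\bibitem{dem} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{engelmann} A.~Engelmann and T.~Faulwasser, \emph{Essentially decentralized conjugate gradients}, arXiv:2102.12311, 2021.

\bibitem{hestenes} M.~R.~Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952).

\bibitem{ji} H.~Ji and Y.~Li, \emph{A breakdown-free block conjugate gradient method}, BIT, 57 (2017).

\bibitem{kovalev} D.~Kovalev, A.~Salim, and P.~Richt\'arik, \emph{Optimal and practical algorithms for smooth and strongly convex decentralized optimization}, arXiv:2006.11773, 2020.

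\bibitem{meckes} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{musco} C.~Musco, C.~Musco, and A.~Sidford, \emph{Stability of the Lanczos method for matrix function approximation}, in ACM-SIAM Symposium on Discrete Algorithms, 2018.

\bibitem{neretin} Yu.~A.~Neretin, \emph{Hua-type integrals over unitary groups and over projective limits of unitary groups}, Duke Math. J., 114 (2002).

\bibitem{oleary} D.~P.~O'Leary, \emph{The block conjugate gradient algorithm and related methods}, Linear Algebra Appl., 29 (1980).

\bibitem{peleg} D.~Peleg, \emph{Distributed Computing: A Locality-Sensitive Approach}, SIAM, 2000.

\bibitem{ping} H.~Ping, Y.~Wang, and D.~Li, \emph{DCG: Distributed conjugate gradient for efficient linear equations solving}, arXiv:2107.13814, 2021.

\bibitem{potapov} V.~P.~Potapov, \emph{The multiplicative structure of $J$-contractive matrix functions}, Trudy Moskov. Mat. Obshch., 4 (1955).

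\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, \emph{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, in International Conference on Machine Learning, 2017.

\bibitem{shamir} O.~Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{shao} N.~Shao, \emph{A structural bound for cluster robustness of randomized small-block Lanczos}, arXiv:2507.10144, 2025.

\bibitem{shorinwa} O.~Shorinwa and M.~Schwager, \emph{Distributed conjugate gradient method via conjugate direction tracking}, arXiv:2309.12235, 2023.

\bibitem{song} Z.~Song, L.~Shi, S.~Pu, and M.~Yan, \emph{Optimal gradient tracking for decentralized optimization}, arXiv:2110.05282, 2021.

\bibitem{wwz} L.~Wang, H.~Wu, and H.~Zhang, \emph{Decentralized conjugate gradient and memoryless BFGS methods}, arXiv:2409.07122, 2024.

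\bibitem{woodworth} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, in Advances in Neural Information Processing Systems, 2016.

\end{thebibliography}

\end{document}
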